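# Kronecker Products Characterize Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Kronecker determinantal point process (KronDPP) combines two DPPs into a repulsive model on a grid of items. The weight it gives to a rectangle can be written without kernels, so one may try to combine arbitrary strongly Rayleigh (SR) measures by the same rule. We show that the rule forces determinants. There is a single DPP on 16 items such that an SR measure, on any number of items, has an SR Kronecker product with it if and only if that measure is a DPP with a complex Hermitian kernel. The measures that can be multiplied with all real DPPs are exactly the quaternion DPPs, and those that can be multiplied with all quaternion DPPs are exactly the real ones. In these cases too, one fixed partner is a complete test. Finally, complex DPPs form the largest family of SR measures that contains the real DPPs and is closed under Kronecker products.

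## 1 Introduction

Determinantal point processes (DPPs) model diverse subsets of a ground set by means of the principal minors of a kernel matrix [12]. To reach large ground sets, Mariet and Sra [17] introduced KronDPP, whose kernel is a Kronecker product $L_1\otimes L_2$ of small real kernels. Two small repulsive models thereby specify a large one.

Much of the theory of DPPs extends to strongly Rayleigh (SR) measures, including negative association [5] and rapid mixing of sampling chains [3]. This class also contains $k$-DPPs and dual volume sampling [16], which need not be determinantal. It is therefore natural to ask: *can a factor of a KronDPP be replaced by a more general SR measure?*

We first state the question without kernels. A *measure* on a finite set $E$ is a function $\mu:2^E\to[0,\infty)$ with $\mu(\emptyset)=1$; it describes the law $\mathcal P(Y)\propto\mu(Y)$. It is *strongly Rayleigh* if
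$$p_\mu(x)=\sum_{S\subseteq E}\mu(S)\prod_{i\in S}x_i$$
is *stable*, that is, nonzero whenever all $x_i$ have positive imaginary part. For $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$, with $\mathbb H$ the quaternions, an *$\mathbb F$-DPP* is a measure $\mu(S)=\det L_S$ with $L$ Hermitian positive semidefinite over $\mathbb F$. Laws that never produce the empty set are treated in Section 5.2.

A KronDPP satisfies $\det(L_1\otimes L_2)_{S\times T}=\det((L_1)_S)^{|T|}\det((L_2)_T)^{|S|}$. Accordingly, we call a measure $\omega$ on $[n]\times[m]$ a *Kronecker product* of measures $\mu$ on $[n]$ and $\nu$ on $[m]$ if
$$\omega(S\times T)=\mu(S)^{|T|}\,\nu(T)^{|S|}\qquad\text{for all nonempty }S\subseteq[n],\ T\subseteq[m].\tag{1}$$
This prescribes at most $2^{n+m}$ of the $2^{nm}$ weights. The question is whether the others can be chosen to make $\omega$ strongly Rayleigh. For some partners $\nu$ this is possible for every SR measure $\mu$. If $\nu$ has the identity kernel, we take independent copies of $\mu$. If it has the all-ones kernel, we substitute $x_i=\sum_l z_{il}$ in $p_\mu$.

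The closest earlier work concerns matroids, where the analogue of (1) asks that the rank of $S\times T$ be the product of the ranks. Las Vergnas [15] showed that such a product need not exist. Bérczi et al. [4] proved that a connected matroid is representable over a skew field exactly when it admits arbitrarily many iterated products with the uniform matroid $U_{2,3}$, and that the number of iterations needed has no computable bound. Such results see only which weights vanish. Our theorem is also analogous to that of Hanche-Olsen [9], which singles out $C^*$-algebras among Jordan algebras by the existence of tensor products. In our setting no algebra is given, and one must be recovered from the weights.

**Contributions.** We prove that an SR measure has SR Kronecker products with all real, all complex, or all quaternion DPPs exactly when it is, respectively, a quaternion, complex, or real DPP (Theorem 3.1). In contrast with matroids, one product with one fixed DPP decides the matter, whatever the size of the ground set. We then show that a class of SR models that extends KronDPP and is closed under products can include complex kernels and nothing more (Theorem 4.1). The obstruction persists for positive definite partners, and it already excludes the $k$-DPP that picks two of seven items uniformly (Section 5).

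## 2 Preliminaries

Let $\mathrm{Herm}_r(\mathbb F)$ be the real vector space of $r\times r$ Hermitian matrices. Over $\mathbb H$, scalars multiply vectors on the right and $\det$ is the Moore determinant; see [7, 11] and [19, App. A]. Over all three fields the spectral theorem holds, $\det L$ is the product of the eigenvalues, $\det(A^*LA)=\det(A^*A)\det L$ for square $A$, and
$$\det L=\sum_{\sigma}\operatorname{sgn}(\sigma)\prod_{\text{cycles }(i_1\cdots i_k)\text{ of }\sigma}\operatorname{Re}\,(L_{i_1i_2}\cdots L_{i_ki_1}).\tag{2}$$
If all principal minors of $L$ are nonnegative, then $\det(tI+L)>0$ for $t>0$, so $L\succeq0$. If $\nu$ is the DPP whose kernel is the Gram matrix of $v_1,\dots,v_m$, then
$$p_\nu(z)=\det\Big(I+\sum_l z_lv_lv_l^*\Big).\tag{3}$$
Hence every $\mathbb F$-DPP is SR. For $\mathbb H$ one uses that the square of (3) is the determinant of a complex pencil with positive semidefinite coefficients, as in [14].

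The next proposition collects consequences of the theory of hyperbolic polynomials. They are derived in Appendix A.

**Proposition 2.1.** *Let $p$ be the polynomial of an SR measure, and let $\mathcal C$ be the set of real vectors $z$ with $p(tz)\ne0$ for all $t>0$.*

1. *For all real $y,z$, we have $\deg_t p(y+tz)\le\deg_t p(tz)$.*
2. *$\mathcal C$ is a convex cone, and $p(t_1z^1+\dots+t_kz^k)$ is stable whenever $z^1,\dots,z^k\in\mathcal C$.*
3. *For $y,z\in\mathcal C$ there are real matrices $P,Q\succeq0$ with $p(sy+tz)=\det(I+sP+tQ)$.*

We also use the *Rayleigh differences* $\Delta_{ij}f=\partial_if\,\partial_jf-f\,\partial_i\partial_jf$.

**Proposition 2.2.**

1. *If $f$ is real, multiaffine and stable, then $\Delta_{ij}f\ge0$ at every real point.*
2. *A measure $\mu$ is a $\mathbb C$-DPP if each $\Delta_{ij}p_\mu$ with $i\ne j$ equals $g\bar g$ for some complex polynomial $g$. It is an $\mathbb R$-DPP if each $g$ can be taken real.*

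*Proof.* Part 1 is due to Brändén [6]. Part 2 is due to Al Ahmadieh and Vinzant, [2, Main Result 1] and [1, Thm. 3.5], following [13]. They work with $f(x)=x_1\cdots x_n\,p_\mu(1/x)$, and the hypothesis transfers because $\Delta_{ij}f(x)=(\Delta_{ij}p_\mu)(1/x)\prod_{k\ne i,j}x_k^2$. The Hermitian matrix they obtain has principal minors $\mu(S)\ge0$, so it is positive semidefinite. ∎

**Definition 2.3.** Unit vectors $v_1,\dots,v_m\in\mathbb F^r$ form a *design* if there are weights $\lambda_l\ge0$ summing to one such that
$$\sum_l\lambda_l\,q(v_lv_l^*)=\mathbb E\,q(uu^*)$$
for every quadratic form $q$ on $\mathrm{Herm}_r(\mathbb F)$, where $u$ is a uniform random unit vector.

These are the weighted projective 2-designs. They exist for all $\mathbb F$ and $r$ by Carathéodory's theorem, and $\mathbb C^4$ has one consisting of 16 equiangular vectors [18]. Taking $q$ to be the square of a linear form shows that the matrices $v_lv_l^*$ span $\mathrm{Herm}_r(\mathbb F)$.

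## 3 Characterizing the factors of a Kronecker product

Fix a design in $\mathbb R^{36}$, the 16-vector design in $\mathbb C^4$, and a design in $\mathbb H^4$. The *test DPPs* $\nu_{\mathbb R},\nu_{\mathbb C},\nu_{\mathbb H}$ have their Gram matrices as kernels. Write
$$\mathbb R^\vee=\mathbb H,\qquad \mathbb C^\vee=\mathbb C,\qquad \mathbb H^\vee=\mathbb R .$$

**Theorem 3.1 (Characterization).** *For an SR measure $\mu$ on $[n]$ and $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$, the following are equivalent:*

- *(a) $\mu$ is an $\mathbb F^\vee$-DPP;*
- *(b) $\mu$ has an SR Kronecker product with every $\mathbb F$-DPP;*
- *(c) $\mu$ has an SR Kronecker product with $\nu_{\mathbb F}$.*

For (a)⇒(b), note that the entries of an $\mathbb F^\vee$-kernel $L_1$ commute with those of an $\mathbb F$-kernel $L_2$. So $L_1\otimes L_2$ is Hermitian, and the eigenvalues of $(L_1)_S\otimes(L_2)_T$ are the products of those of its factors. This gives both $L_1\otimes L_2\succeq0$ and (1). The implication (b)⇒(c) is trivial.

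In the rest of this section we prove (c)⇒(a). Let $\omega$ be an SR Kronecker product of $\mu$ and $\nu=\nu_{\mathbb F}$, let $v_1,\dots,v_m\in\mathbb F^r$ be the design, and put $p=p_\mu$. We make two reductions.

- By Prop. 2.1(1), an item with $\mu(\{i\})=0$ does not occur in $p$, and we delete it. Rescaling $x_i$ and the variables in row $i$ of $p_\omega$, we may assume that $\mu(\{i\})=1$ for all $i$.
- The irreducible factors of $p$ involve disjoint sets of variables. We can restrict $\omega$ to the corresponding rows and assemble the resulting kernels into a block diagonal matrix. So we may assume that $p$ is irreducible.

### 3.1 From rectangles to matrix variables

We first show that $\omega$ extends $p$ from scalar variables to matrix variables. A tuple $X=(X_1,\dots,X_n)\in\mathrm{Herm}_r(\mathbb F)^n$ is *elementary* if one entry has the form $uu^*$ and the others vanish. It is *supported* on a subspace if that subspace contains the range of every $X_i$. Conjugation and direct sums act on tuples entrywise, and $D_X$ denotes the derivative along $X$.

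**Proposition 3.2 (Matrix extension).** *There is a real polynomial $W$ on $\mathrm{Herm}_r(\mathbb F)^n$, with $W(0)=1$, such that:*

1. *For elementary $X,Y$, we have $D_X^2W=0$, and $D_XD_Y\log W\le0$ wherever $W>0$.*
2. *$W(X+Y)=W(X)W(Y)$ if $X$ and $Y$ are supported on orthogonal subspaces.*
3. *For $s\le r/2$, the polynomial $W_s(X)=W(JXJ^*)$ on $\mathrm{Herm}_s(\mathbb F)^n$ does not depend on the isometry $J:\mathbb F^s\to\mathbb F^r$. Moreover, $W_1=p$.*

*Proof.* Define a linear surjection $\pi:\mathbb R^{n\times m}\to\mathrm{Herm}_r(\mathbb F)^n$ by $\pi(z)_i=\sum_lz_{il}v_lv_l^*$. If $z$ vanishes outside row $i$, then (1) and (3) give
$$p_\omega(z)=\det(I+\pi(z)_i).\tag{4}$$
The kernel of $\pi$ is spanned by vectors confined to one row, and these satisfy $p_\omega(tz)=1$. By Prop. 2.1(1), $p_\omega$ is constant in these directions. Hence $p_\omega=W\circ\pi$ for a polynomial $W$.

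*Part 1.* By (4), an elementary tuple with entry $uu^*$ has a preimage $z$ with $p_\omega(tz)=1+t\|u\|^2$. Thus $z$ lies in the cone $\mathcal C$ of $p_\omega$, and $W$ is affine along the tuple by Prop. 2.1(1). Extend $X,Y$ to a finite spanning list $A^1,\dots,A^k$ of elementary tuples. Then $W(\sum t_lA^l)$ is multiaffine and stable, and Prop. 2.2(1) gives the inequality.

*Part 2.* Let $B(X,Y)=-D_XD_Y\log W(0)$. Write $B_{ij}$ for this bilinear form with its first argument confined to entry $i$ and its second to entry $j$. Positive semidefinite tuples are sums of elementary ones, so they have preimages in $\mathcal C$. For two such tuples, Prop. 2.1(3) gives
$$W(sX+tY)=\det(I+sP+tQ),\qquad B(X,Y)=\operatorname{Tr}(PQ)\ge0.\tag{5}$$
If $B(X,Y)=0$, then $PQ=0$, and so $W(X+Y)=W(X)W(Y)$. Part 2 is a polynomial identity, so it is enough to prove it for positive semidefinite tuples. By bilinearity, it remains to show that
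$$B_{ij}(uu^*,vv^*)=0\quad\text{whenever }u\perp v.\tag{6}$$

For $i=j$ this follows from (4). Let $i\ne j$, put $a=\mu(\{i,j\})$, and set all entries other than $X_i,X_j$ to zero. By Part 1, the degree of $W$ along $X_i$ is at most $\operatorname{rank}X_i$. So the part of $W$ of bidegree $(r,r)$ vanishes when $X_i$ or $X_j$ is singular.

A form $q$ of degree $r$ that vanishes on singular Hermitian matrices is a multiple of $\det$. Indeed, comparing roots gives $q(A+tI)=q(I)\det(A+tI)$ whenever $A$ has distinct eigenvalues. The part of bidegree $(r,r)$ is therefore $c\det X_i\det X_j$. Let $T$ index a basis of $\mathbb F^r$ among the $v_l$. The coefficient of $\prod_{l\in T}z_{il}z_{jl}$ in $p_\omega$ is then
$$c\,\nu(T)^2=\omega(\{i,j\}\times T)=a^r\nu(T)^2,$$
so $c=a^r$.

Now apply (5) with $I$ in entry $i$ of $X$ and $I$ in entry $j$ of $Y$. By (4), $\det(I+sP)=\det(I+sQ)=(1+s)^r$. Hence $P=U_1U_1^\top$ and $Q=U_2U_2^\top$, where $U_1$ and $U_2$ each have $r$ orthonormal columns. Put $C=U_1^\top U_2$. By (3), the coefficient of $s^rt^r$ is $\det(I-C^\top C)$. The AM–GM inequality gives
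$$a=\det(I-C^\top C)^{1/r}\le1-\tfrac1r\operatorname{Tr}(C^\top C)=1-\tfrac1rB_{ij}(I,I).\tag{7}$$

On the other hand, (1) for $\{i,j\}\times\{l\}$ gives $B_{ij}(v_lv_l^*,v_lv_l^*)=1-a$ for every $l$. Expand $I=\sum_ku_ku_k^*$ in a Haar random orthonormal basis. The design property yields
$$B_{ij}(I,I)=r(1-a)+r(r-1)\,\mathbb E\,B_{ij}(u_1u_1^*,u_2u_2^*).$$
By (7) the expectation is at most zero. Its integrand is continuous, and nonnegative by (5). This proves (6).

*Part 3.* Write $W^J(X)=W(JXJ^*)$. For isometries $J,J'$ with orthogonal ranges, set
$$J_\theta=J\cos\theta+J'\sin\theta,\qquad J'_\theta=J'\cos\theta-J\sin\theta .$$
These are again isometries with orthogonal ranges, and $J_\theta XJ_\theta^*+J'_\theta X(J'_\theta)^*$ does not depend on $\theta$. Part 2 gives $W^{J_\theta}W^{J'_\theta}=W^JW^{J'}$. A nonzero polynomial has finitely many divisors with constant term one. By continuity, $W^{J_\theta}$ is therefore constant in $\theta$.

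In particular $W^J=W^{J'}$, and hence $W^{JU}=W^{J'}=W^J$ for every unitary $U$. So the derivative of $J\mapsto W^J$ vanishes in the directions $JA$ with $A^*=-A$, and in all directions $J'$ as above. Since $r-s\ge s$, these directions span the tangent space of the manifold of isometries. That manifold is connected, so $W^J$ is independent of $J$. Finally, taking $J=v_1$ and using (1) with $T=\{1\}$ gives $W_1=p$. ∎

The polynomials $W_s$ inherit Parts 1 and 2. They are invariant under simultaneous unitary conjugation, and $W_{s+t}(X\oplus Y)=W_s(X)W_t(Y)$. For $x^1,\dots,x^s\in\mathbb R^n$, we write $\operatorname{diag}(x^1,\dots,x^s)$ for the tuple $x^1\oplus\dots\oplus x^s$.

### 3.2 Complex and quaternion partners

*Proof of (c)⇒(a) for $\mathbb F\in\{\mathbb C,\mathbb H\}$.* Here $r=4$. Restrict $W$ and $W_2$ to complex Hermitian tuples, and extend them polynomially to all complex tuples. Let $\partial^i_{ab}$ differentiate in the $(a,b)$ entry of $X_i$. Fix $i\ne j$ and define a polynomial in $x,y\in\mathbb R^n$ by
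$$H(x,y)=-\partial^i_{12}\partial^j_{21}W_2(\operatorname{diag}(x,y)).$$
Since $W_2$ is real on Hermitian tuples and invariant under exchanging the two coordinates, $H(y,x)=\overline{H(x,y)}$.

At $\operatorname{diag}(x,x)$, the mixed derivative of $W_2$ along $A$ in entry $i$ and $A'$ in entry $j$ is a $U(2)$-invariant bilinear form. It thus equals $\alpha\operatorname{Tr}A\operatorname{Tr}A'+\beta\operatorname{Tr}(AA')$. Evaluating on $(E_{11},E_{22})$ and on $(E_{11},E_{11})$ gives $\alpha=\partial_ip\,\partial_jp$ and $\alpha+\beta=p\,\partial_i\partial_jp$. Therefore
$$H(x,x)=-\beta=\Delta_{ij}p(x).$$

By Prop. 3.2(1), $(\sum_{a,b}u_a\bar u_b\partial^i_{ab})^2W=0$ for every $u\in\mathbb C^4$, and likewise for $j$. Comparing coefficients gives
$$\partial^i_{12}\partial^i_{34}W=-\partial^i_{14}\partial^i_{32}W,\qquad \partial^j_{21}\partial^j_{43}W=-\partial^j_{41}\partial^j_{23}W,$$
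and consequently
$$(\partial^i_{12}\partial^j_{21})(\partial^i_{34}\partial^j_{43})W=(\partial^i_{14}\partial^j_{41})(\partial^i_{32}\partial^j_{23})W .$$
Evaluate at $\operatorname{diag}(x,y,y,x)$. The left side factors over the coordinate blocks $\{1,2\}$ and $\{3,4\}$, and the right side over $\{1,4\}$ and $\{3,2\}$. We obtain $H(x,y)H(y,x)=H(x,x)H(y,y)$, that is,
$$|H(x,y)|^2=\Delta_{ij}p(x)\,\Delta_{ij}p(y).$$
Unless $\Delta_{ij}p$ is identically zero, fix $y$ with $\Delta_{ij}p(y)>0$. Then $\Delta_{ij}p=g\bar g$ with $g=H(\cdot,y)/\sqrt{\Delta_{ij}p(y)}$. By Prop. 2.2(2), $\mu$ is a $\mathbb C$-DPP.

If $\mathbb F=\mathbb H$, then $W_2$ is also invariant under conjugation by the quaternion unit $\mathbf j$, which transposes complex Hermitian matrices. Hence $H=\bar H$. So $g$ is real and $\mu$ is an $\mathbb R$-DPP. ∎

### 3.3 Real partners

Now $r=36$, so $W_s$ is defined for $s\le18$. We construct the quaternion kernel directly, by showing that certain derivatives of $W_s$ behave like real parts of products of quaternions. Recovering a representation from such a trace function is a classical idea, familiar from pseudo-representations [20].

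#### 3.3.1 Traces of closed walks

A *step* from item $i$ to item $j$ is a triple $(i,x,j)$ whose *label* $x\in\mathbb R^n$ satisfies $p(x)>0$. We allow $i=j$. A *walk* is a concatenation of steps, and $\bar\gamma$ is the walk $\gamma$ traversed backwards.

Let $D^i_{uv}$ be the derivative along $uv^\top+vu^\top$ in entry $i$, and write $D^i_{ab}$ when $u=e_a$ and $v=e_b$. For a closed walk $\gamma=(i_k,x^1,i_1)(i_1,x^2,i_2)\cdots(i_{k-1},x^k,i_k)$ of length $k\le18$, define
$$\tau(\gamma)=\frac{(-1)^{k-1}}{2}\cdot\frac{D^{i_1}_{12}D^{i_2}_{23}\cdots D^{i_k}_{k1}W_k}{W_k}\big(\operatorname{diag}(x^1,\dots,x^k)\big).\tag{8}$$
In particular, $\tau((i,x,i))=\partial_i\log p(x)$. We give the empty walk the value $1$, and extend $\tau$, reversal and concatenation to formal real combinations of walks.

**Proposition 3.3 (Trace identities).** *Whenever all walks involved have length at most 18:*

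1. *$\tau$ is invariant under cyclic shifts and under reversal.*
2. *$\tau(\alpha\beta)+\tau(\alpha\bar\beta)=2\tau(\alpha)\tau(\beta)$ for closed walks $\alpha,\beta$ at the same item.*
3. *The derivative of $\tau(\gamma)$ in coordinate $l$ of the label of one step $(i,x,j)$ is $-\tau(\gamma')$, where $\gamma'$ has $(i,x,l)(l,x,j)$ in place of that step.*
4. *For any six closed walks $\alpha_s$ of length three at item 1, the matrix $[\tau(\alpha_s\bar\alpha_t)]_{s,t}$ is positive semidefinite.*

The proof is in Appendix B. Parts 1 and 2 give a *replacement rule*: inside $\tau$, a combination $\beta$ of closed walks at one item with $\beta=\bar\beta$ may be replaced by the scalar $\tau(\beta)$.

Let $\mathcal U$ be the span of the closed walks of length three at item 1. The rule applies within any product of at most six elements of $\mathcal U$.

**Proposition 3.4 (Quaternion values).** *There is a linear map $\phi:\mathcal U\to\mathbb H$ with $\phi(\bar u)=\overline{\phi(u)}$ and*
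$$\tau(u_1\cdots u_k)=\operatorname{Re}\big(\phi(u_1)\cdots\phi(u_k)\big)\qquad\text{for }k\le4 .$$

*Proof.* On $\mathcal V=\{u\in\mathcal U:\bar u=-u\}$, define $\langle u,v\rangle=-\tau(uv)$ and $[u,v,w]=-\tau(uvw)$. By Prop. 3.3(1), $\tau$ vanishes on $\mathcal V$, the first form is symmetric, and the second is alternating. The rule replaces $uv+vu$ by $-2\langle u,v\rangle$.

Let $u,v,w$ be pairwise orthogonal, so that they anticommute inside $\tau$. The element $\beta=uvw-wvu$ equals its reverse, so $\tau(uvw\,\beta)=2[u,v,w]^2$. Anticommutation also gives $\tau(uvw\,\beta)=-2\tau(uvw\,wvu)$. Replacing $w^2$, $v^2$ and $u^2$ in turn, we find
$$[u,v,w]^2=\langle u,u\rangle\langle v,v\rangle\langle w,w\rangle.\tag{9}$$

It follows that $\langle\cdot,\cdot\rangle$ has rank at most three. Otherwise there would be four pairwise orthogonal elements $u_1,\dots,u_4$ with $\langle u_a,u_a\rangle\ne0$. Applying (9) to $u_1$, $u_2$ and $w\in\operatorname{span}(u_3,u_4)$ would express a quadratic form of rank two as the square of a linear form.

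Let $\mathcal V_0$ be the radical of the form. Then $\mathcal V/\mathcal V_0$ is spanned by at most three elements $\alpha-\bar\alpha$ with $\alpha$ a walk. Since $\langle u,u\rangle=\tau(u\bar u)$, Prop. 3.3(4) shows that the form is positive semidefinite. If $u\in\mathcal V_0$, then $[u,v,w]=0$ for all $v,w$: subtract a multiple of $v$ from $w$ to make them orthogonal, and apply (9).

Both forms thus descend to the Euclidean space $\mathcal V/\mathcal V_0$. Embed this space isometrically in the imaginary quaternions, obtaining a map $\phi$ on $\mathcal V$. In dimension three, (9) lets us choose the orientation so that $[u,v,w]=\det(\phi u,\phi v,\phi w)$. In lower dimension both sides vanish. Extend $\phi$ to $\mathcal U$ by $\phi(u)=\tau(u)+\phi((u-\bar u)/2)$.

By the replacement rule, it suffices to check the asserted formula when all $u_a\in\mathcal V$. For $k\le3$ it holds by construction. For $k=4$, moving $u_1$ past the other three factors and using cyclicity gives
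$$\tau(u_1u_2u_3u_4)=\langle u_1,u_2\rangle\langle u_3,u_4\rangle-\langle u_1,u_3\rangle\langle u_2,u_4\rangle+\langle u_1,u_4\rangle\langle u_2,u_3\rangle.$$
The same calculation applies to imaginary quaternions. ∎

#### 3.3.2 Recovering the kernel

*Proof of (c)⇒(a) for $\mathbb F=\mathbb R$.* No $\Delta_{1i}p$ is identically zero. Otherwise the irreducible polynomial $p$ would divide $\partial_1p$ or $\partial_ip$, which are nonzero and of smaller degree. Choose $x^0$ with $p(x^0)>0$ and $\Delta_{1i}p(x^0)>0$ for all $i\in[n]$. By Prop. 3.3(3),
$$\tau\big((1,x^0,i)(i,x^0,1)\big)=\Delta_{1i}p(x^0)/p(x^0)^2>0 .$$
So some real multiple $t_i$ of the step $(1,x^0,i)$ satisfies $\tau(\bar t_it_i)=1$. Define a Hermitian quaternion matrix $G(x)$ by
$$G_{ij}(x)=\phi\big(t_i\,(i,x,j)\,\bar t_j\big).$$
The replacement rule deletes factors $\bar t_it_i$. Hence Prop. 3.4 gives, for $k\le4$,
$$\tau\big((i_k,x^1,i_1)\cdots(i_{k-1},x^k,i_k)\big)=\operatorname{Re}\big(G_{i_ki_1}(x^1)\cdots G_{i_{k-1}i_k}(x^k)\big).\tag{10}$$
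In particular, $G_{ii}=\partial_i\log p$.

Write $a\cdot b=\operatorname{Re}(a\bar b)$ for quaternions $a,b$. By (10), the inner product $G_{ij}(x)\cdot G_{ij}(y)=\tau((i,x,j)(j,y,i))$ is smooth in $x$ for every $y$. Choosing values $G_{ij}(y)$ that form a basis of the span of all values, we see that $G_{ij}$ is smooth.

Put $a(x)=\partial_lG_{ij}(x)$ and $b(x)=-G_{il}(x)G_{lj}(x)$. By (10) and Prop. 3.3(3), each of $a(x)\cdot a(y)$, $a(x)\cdot b(y)$ and $b(x)\cdot b(y)$ equals
$$\tau\big((i,x,l)(l,x,j)(j,y,l)(l,y,i)\big).$$
Setting $y=x$ gives $|a(x)-b(x)|^2=0$. We have shown that
$$\partial_lp=p\,G_{ll},\qquad \partial_lG_{ij}=-G_{il}G_{lj}.$$

For $l\notin S$, these equations and (2) imply $\partial_l(p\det G_S)=p\det G_{S\cup\{l\}}$. Indeed, differentiating $p$ adds $l$ to a permutation as a fixed point, while differentiating an entry of $G$ inserts $l$ into a cycle and changes the sign. By induction, $(\prod_{i\in S}\partial_i)p=p\det G_S$.

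At $x=0$ this reads $\mu(S)=\det G(0)_S$. These minors are nonnegative, so $G(0)\succeq0$ is a quaternion kernel for $\mu$. This completes the proof of Theorem 3.1. ∎

## 4 Families closed under Kronecker products

Theorem 3.1 allows one factor of a KronDPP to be quaternionic. A model with arbitrarily many factors, however, calls for a family in which any two members can be multiplied.

**Theorem 4.1 (Maximality).** *Let $\mathcal F$ be a family of SR measures that contains all real DPPs, and in which any two members have a Kronecker product belonging to $\mathcal F$. Then every member of $\mathcal F$ is a $\mathbb C$-DPP. The $\mathbb C$-DPPs therefore form the largest such family.*

*Proof.* By Theorem 3.1, every member is an $\mathbb H$-DPP. Let $\nu_0$ be the DPP whose kernel $N$ is the Gram matrix of $e_1$, $e_2$ and $e_\pm=(e_1\pm e_2)/\sqrt2$. Given $\mu\in\mathcal F$, choose a product $\omega_1\in\mathcal F$ of $\mu$ and $\nu_0$, and a product $\omega_2\in\mathcal F$ of $\mu$ and $\omega_1$. From here on we use only (1) and the fact that these measures are $\mathbb H$-DPPs. As in Section 3, we may assume that all singletons have weight one and that $p_\mu$ is irreducible.

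*Step 1: angles between planes.* Suppose the Gram matrix of unit vectors $\xi_{it}$ is a kernel for a product of $\mu$ and a measure $\lambda$. Let $t\ne t'$ and $i\ne i'$, with $\mu(\{i,i'\})>0$. Let $C$ be the matrix of inner products between orthonormal bases of $\operatorname{span}(\xi_{it},\xi_{i't})$ and $\operatorname{span}(\xi_{it'},\xi_{i't'})$. The Gram determinant of the four vectors is $\mu(\{i,i'\})^2\det(I-C^*C)$, so (1) gives
$$\det(I-C^*C)=\lambda(\{t,t'\})^2.\tag{11}$$
Thus $\lambda(\{t,t'\})=1$ implies $\xi_{it}\perp\xi_{i't'}$. This conclusion also holds for $i=i'$, directly by (1). It then holds when $\mu(\{i,i'\})=0$ as well, since in that case $\xi_{i't'}$ is parallel to $\xi_{it'}$.

*Step 2: splitting off $N$.* Represent $\omega_1$ by vectors $\xi_{ja}$ with $a\in\{1,2,+,-\}$. Each row represents $\nu_0$ and so spans a plane. After multiplying the vectors by unit scalars, $\xi_{j\pm}=(\xi_{j1}\pm\xi_{j2})/\sqrt2$. Step 1 gives $\xi_{j1}\perp\xi_{j'2}$ and $\xi_{j+}\perp\xi_{j'-}$ for all $j,j'$, and hence $\xi_{j1}^*\xi_{j'1}=\xi_{j2}^*\xi_{j'2}$. So $\omega_1$ has a kernel $L\otimes N$, where $L$ is a kernel of $\mu$. For distinct items,
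$$\omega_1(\{(j,a),(j',b)\})=1-|L_{jj'}|^2N_{ab}^2.\tag{12}$$
By (12) and Step 1, the same argument applies to $\omega_2$, with rows indexed by pairs $(i,j)$. So $\omega_2$ has a kernel $M\otimes N$, where $M$ is the Gram matrix of unit vectors $\eta_{ij}$ indexed by $[n]\times[n]$. By (1), the restriction of $M$ to any row or column of this grid is a kernel of $\mu$.

*Step 3: row moves commute with column moves.* We claim that
$$\eta_{i'j'}^*\eta_{ij}=(\eta_{i'j'}^*\eta_{ij'})(\eta_{ij'}^*\eta_{ij}).\tag{13}$$
This is immediate if $i=i'$, if $j=j'$, or if $\mu(\{i,i'\})=0$. Otherwise, let $C$ compare the planes $\operatorname{span}(\eta_{ij},\eta_{i'j})$ and $\operatorname{span}(\eta_{ij'},\eta_{i'j'})$, and put $\rho=|L_{jj'}|$. Apply (11) to $\omega_2$ with $t=(j,1)$, and with $t'=(j',1)$ or $t'=(j',+)$. By (12),
$$\det(I-c\,C^*C)=(1-c\rho^2)^2\qquad\text{for }c=1\text{ and }c=\tfrac12 .$$
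Both eigenvalues of $C^*C$ therefore equal $\rho^2$, so the projection of $\eta_{ij}$ onto the second plane has length $\rho$. Its component along $\eta_{ij'}$ already has length $\rho$. The projection is thus $\eta_{ij'}(\eta_{ij'}^*\eta_{ij})$, which proves (13).

Exchanging primed and unprimed indices in (13) and conjugating, we also get $\eta_{i'j'}^*\eta_{ij}=(\eta_{i'j'}^*\eta_{i'j})(\eta_{i'j}^*\eta_{ij})$. So the product of the entries of $M$ along a walk in the grid is unchanged when a row move and an adjacent column move are interchanged. In particular, products along closed walks at $(1,1)$ within the first row commute with those within the first column.

*Step 4: conclusion.* Either all these row products are real, or all the column products commute with one nonreal quaternion and so lie in a copy of $\mathbb C$. In both cases $\mu$ has a kernel whose products along closed walks at item 1 lie in a copy of $\mathbb C$.

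The graph of nonzero entries of this kernel is connected, because $p_\mu$ is irreducible. Conjugate by a diagonal unitary matrix with first entry $1$ to make the entries on a spanning tree positive. This preserves the closed-walk products at item 1, and every entry becomes a real multiple of such a product. The kernel is now complex. ∎

## 5 Consequences

### 5.1 Positive definite partners

The test kernels are singular, whereas the factors in [17] are positive definite. This makes no difference to the class of admissible measures.

**Corollary 5.1 (Robustness).** *If an SR measure $\mu$ is not an $\mathbb F^\vee$-DPP, there is $\varepsilon>0$ such that no SR measure satisfies (1) for $\mu$ and $\nu_{\mathbb F}$ to within $\varepsilon$ on every rectangle. In particular, $\mu$ has no SR Kronecker product with any DPP whose kernel is sufficiently close to the test kernel.*

*Proof.* Suppose there are SR measures $\omega_k$ whose errors tend to zero. Their singleton weights are bounded. Since $p_{\omega_k}(t,\dots,t)$ has only negative real roots,
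$$\sum_Y\omega_k(Y)\le\exp\Big(\sum_y\omega_k(\{y\})\Big).$$
So a subsequence converges. Its limit is SR by Hurwitz's theorem and satisfies (1), contradicting Theorem 3.1. ∎

### 5.2 Marginal kernels and $k$-DPPs

Let $Y$ be any SR random subset of $[n]$, possibly of fixed size; that is, $g(x)=\mathbb E\prod_{i\in Y}x_i$ is stable. Its inclusion probabilities $\rho(S)=\mathcal P(S\subseteq Y)$ have polynomial $g(\mathbf 1+x)$, so they form an SR measure in our sense. We can therefore treat the rule satisfied by a *marginal* kernel $K_1\otimes K_2$ as well. Let $K_0$ be the $m\times m$ kernel of $\nu_{\mathbb F}$ divided by $m$.

**Corollary 5.2 (Marginal version).** *Suppose some SR random subset $Z$ of $[n]\times[m]$ satisfies*
$$\mathcal P(S\times T\subseteq Z)=\rho(S)^{|T|}\det((K_0)_T)^{|S|}$$
*for all nonempty $S,T$. Then $\rho(S)=\det K_S$ for a matrix $0\preceq K\preceq I$ over $\mathbb F^\vee$.*

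*Proof.* The measure $A\mapsto m^{|A|}\mathcal P(A\subseteq Z)$ is an SR Kronecker product of $\rho$ and $\nu_{\mathbb F}$. Theorem 3.1 gives $K\succeq0$. Since $\det(I-tK)=\mathbb E(1-t)^{|Y|}>0$ for $0\le t<1$, we also have $K\preceq I$. ∎

For example, let $Y$ be a uniform pair from $[n]$, which is the $k$-DPP with $k=2$ and identity kernel. A marginal kernel for $Y$ has rank two, so it is the Gram matrix of $n$ pairwise nonparallel vectors $u_i$ in a plane, with equal lengths and equal angles. The matrices $u_iu_i^*$ then have Gram matrix $aI+b\mathbf 1\mathbf 1^\top$ with $a>0$ and $b\ge0$. They are thus linearly independent, and $n\le\dim\mathrm{Herm}_2(\mathbb H)=6$.

A uniform pair from seven items therefore has no SR product with the real test DPP. Its support is a matroid representable over $\mathbb R$, so the matroid criteria cannot detect this failure.

## 6 Conclusion and future work

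We showed that the rectangle weights of a KronDPP, together with the strong Rayleigh property, force the existence of a kernel once one factor is a fixed test DPP. The field of that kernel is determined by the field of the partner, and complex Hermitian kernels give the largest extension of the model that is closed under products.

The test ranks 4 and 36 are those our identities require, and we do not know the smallest ranks that suffice. It also remains open to describe all pairs of SR measures that have an SR product when neither is a test DPP, and to make the constant in Corollary 5.1 explicit.

## Appendix A: Proof of Prop. 2.1

Let $p$ have $n$ variables and degree $d$, and put $h(s,x)=s^dp(x/s)$. We use three published results.

- The homogenization of a stable polynomial with nonnegative coefficients is stable [5, Thm. 4.5]. So $h$ is hyperbolic, and its open hyperbolicity cone $\Lambda$ contains the positive orthant.
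- The cone $\Lambda$ is convex and is a connected component of $\{h\ne0\}$. The polynomial $h$ has no zero in $\mathbb R^{n+1}+\mathrm i\Lambda$. For every $e\in\Lambda$, we have $\bar\Lambda=\{y:h(y+se)\ne0\text{ for all }s>0\}$ [8].
- A real bivariate polynomial that equals one at the origin, and is real-rooted on every real line through the origin, equals $\det(I+sP+tQ)$ for some real symmetric $P,Q$ [10].

The point $e=(1,0)$ lies in $\bar\Lambda$ and has $h(e)=1$, so $e\in\Lambda$. Hence $p(tz)$ is real-rooted for every real $z$, and $\mathcal C=\{z:(0,z)\in\bar\Lambda\}$.

*Part 1.* Let $g$ be the lowest nonzero homogeneous part of $h((0,z)+\cdot\,)$, and let $k$ be its degree. Then $g$ is the limit of $\varepsilon^{-k}h((0,z)+\varepsilon\,\cdot\,)$ as $\varepsilon\downarrow0$. By Hurwitz's theorem it has no zero in $\mathbb R^{n+1}+\mathrm i\Lambda$, so $g(e)\ne0$. Therefore
$$p(y+tz)=t^d\,h\big((0,z)+t^{-1}(1,y)\big)$$
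has degree at most $d-k$ in $t$, with equality when $y=0$.

*Part 2.* The set $\mathcal C$ is a convex cone because $\bar\Lambda$ is. If $\varepsilon>0$ and all $\operatorname{Im}t_l>0$, then $h\big((1+\mathrm i\varepsilon)e+\sum_l t_l(0,z^l)\big)\ne0$. Let $\varepsilon\downarrow0$ and apply Hurwitz's theorem, noting that the limit has constant term one.

*Part 3.* Apply the third result to $p(sy+tz)$. Neither $\det(I+sP)$ nor $\det(I+tQ)$ has a positive root, so $P,Q\succeq0$. ∎

## Appendix B: Proof of Prop. 3.3

Part 1 follows from $D^i_{ab}=D^i_{ba}$ and the invariance of $W_k$ under permutations of the coordinates.

### B.1 The product identity

Polarizing $(D^i_{uu})^2W_s=0$ gives
$$\big(D^i_{ab}D^i_{cd}+D^i_{bc}D^i_{da}+D^i_{bd}D^i_{ca}\big)W_s=0$$
for all $a,b,c,d$, not necessarily distinct. Let $\alpha,\beta$ be closed walks at item $i$, of lengths $k$ and $l$. Place $\alpha$ on the coordinates $1,\dots,k$ and $\beta$ on $k+1,\dots,k+l$, and take $(a,b,c,d)=(1,k,k+1,k+l)$.

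Apply the remaining $k+l-2$ derivatives that (8) assigns to the two walks, evaluate at the diagonal tuple of labels, and divide by $W_{k+l}$. The first term factors over the two blocks. The other two join the blocks into the cycles $\alpha\beta$ and $\alpha\bar\beta$. We obtain
$$(-1)^{k+l}\big(4\tau(\alpha)\tau(\beta)-2\tau(\alpha\beta)-2\tau(\alpha\bar\beta)\big)=0,$$
which is Part 2.

### B.2 The derivative identity

By cyclicity, assume that the step is the last one, with label $x=x^k$. We work with $W_{k+1}$ at $\operatorname{diag}(x^1,\dots,x^k,x)$. This tuple is fixed by the orthogonal group of the plane spanned by $e=e_k$ and $f=e_{k+1}$.

For $u_1,\dots,u_4$ in this plane, replace the two occurrences of the coordinate $k$ in the derivatives of (8) by $u_1$ and $u_4$. Apply the additional derivative $D^l_{u_2u_3}$, and divide by $W_{k+1}$. This defines an $O(2)$-invariant four-linear form $T(u_1,u_2,u_3,u_4)$. Every such form is a combination of the three products of inner products, so
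$$T(e,e,e,e)=T(e,f,f,e)+T(e,e,f,f)+T(e,f,e,f).$$
Put $c=2(-1)^{k-1}$, and let $\partial_l$ act on the label of the last step only. By (8) and multiplicativity,
$$T(e,e,e,e)=2c\big(\partial_l\tau(\gamma)+\tau(\gamma)\,\partial_l\log p(x)\big),\qquad T(e,f,f,e)=2c\,\tau(\gamma)\,\partial_l\log p(x).$$
The other two terms both equal $-c\,\tau(\gamma')$. Hence $\partial_l\tau(\gamma)=-\tau(\gamma')$, which is Part 3.

### B.3 Positivity

For $X,Y\in\mathrm{Herm}_3(\mathbb R)^n$ with $W_3(X),W_3(Y)>0$, define
$$\kappa(X,Y)=-D^1_{11'}D^1_{33'}\log W_6(X\oplus Y),\qquad \kappa_0(X)=-D^1_{11}D^1_{33}\log W_3(X),$$
where primes mark the coordinates of the second block.

Take $b\le6$ such tuples $X^1,\dots,X^b$ and real numbers $c_1,\dots,c_b$. Let $e^s_a$ be the $a$-th basis vector of block $s$, and put $u=\sum_sc_se^s_1$ and $v=\sum_se^s_3$. By Prop. 3.2(1),
$$0\le-D^1_{uu}D^1_{vv}\log W_{3b}(X^1\oplus\dots\oplus X^b)=\sum_sc_s^2\,\kappa_0(X^s)+2\sum_{s\ne t}c_sc_t\,\kappa(X^s,X^t).\tag{14}$$
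To obtain the equality, expand both derivatives over the blocks. Invariance under changing the sign of a block removes every term in which some block occurs an odd number of times. Multiplicativity removes the terms in which the two derivatives act inside two different blocks.

Now take $b=2$, $X^1=X^2=X$ and $(c_1,c_2)=(1,-1)$. The tuple $X\oplus X$ splits over the orthogonal subspaces $\{(z,-z)\}$ and $\{(z,z)\}$, which contain $u$ and $v$ respectively. So the derivative in (14) vanishes by Prop. 3.2(2), and $\kappa_0(X)=2\kappa(X,X)$. Inequality (14) now says that
$$[\kappa(X^s,X^t)]_{s,t}\succeq0.\tag{15}$$

For a walk $\alpha=(1,x^1,i)(i,x^2,j)(j,x^3,1)$, form $X^\alpha$ from $\operatorname{diag}(x^1,x^2,x^3)$ by adding $\varepsilon(E_{12}+E_{21})$ in entry $i$ and $\varepsilon(E_{23}+E_{32})$ in entry $j$. For small $\varepsilon$ we have $W_3(X^\alpha)>0$.

Treat the four copies of $\varepsilon$ in $\kappa(X^\alpha,X^\beta)$ as separate variables. Changing the sign of coordinate $1$, $3$, $1'$ or $3'$ shows that $\kappa$ is odd in each of them. So it has no terms of order below four, and its term of order four is $\varepsilon^4$ times the derivative of $-\log W_6$, at the diagonal tuple, along the six edges of the hexagon $1,2,3,3',2',1'$.

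A nonempty proper subset of these edges has a vertex of degree one. Changing the sign of that coordinate shows that the corresponding derivative of $W_6$ vanishes at the diagonal tuple. The sixfold derivative of $\log W_6$ therefore equals that of $W_6$ divided by $W_6$, which is $-2\tau(\alpha\bar\beta)$ by (8). Thus
$$\kappa(X^\alpha,X^\beta)=2\varepsilon^4\,\tau(\alpha\bar\beta)+O(\varepsilon^6).$$
Dividing (15) by $2\varepsilon^4$ and letting $\varepsilon\to0$ proves Part 4. ∎
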